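# Steering operators without monotonicity for variational inequality and fixed point problems, with application to the split equality problem

Claude

*Autonomous unpublished manuscript*

**Abstract** A common solution of a pseudomonotone variational inequality and a demicontractive fixed point problem is usually selected by a strongly monotone operator $G$. We ask which $G$ can be used when no monotonicity is presupposed. Let the Hilbert space be separable and of dimension at least three. Let $G$ be continuous, with a weakly sequentially closed zero set outside which it is $C^1$. We prove that a method converging strongly on all solvable problems with bounded feasible set exists if and only if, away from its zeros, $G$ is locally strictly pseudomonotone and locally of type $(S)_+$. Here methods see the two constraint operators only through their values, and may be randomized. Under this local condition, an explicit single projection iteration converges if $G$ is pseudomonotone or vanishes at no common solution. A conceptual search covers the remaining case. Continuity cannot replace smoothness in the criterion: in $\mathbb R^d$, $d\ge2$, a Baire generic continuous $G$ is quasimonotone on no ball, and yet admits a convergent method.

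**Keywords** Variational inequality · Hybrid steepest descent · Demicontractive mapping · Nonmonotone operator · Split equality problem

**Mathematics Subject Classification** 65K15 · 47J25 · 65J15 · 90C33

## 1 Introduction

Let $H$ be a real Hilbert space. For a nonempty closed convex set $C\subset H$ and an operator $A:H\to H$, the variational inequality problem is to

$$\text{find } x\in C \text{ such that } \langle Ax,y-x\rangle\ge0\quad\forall y\in C. \tag{1.1}$$

Its solution set is written $VI(C,A)$, and $F(T)$ is the fixed point set of a mapping $T$. The set $\Omega:=VI(C,A)\cap F(T)$ may be large. A *steering operator* $G:H\to H$ selects from it the points of

$$\mathrm{Sol}:=VI(\Omega,G). \tag{1.2}$$

Yamada (2001) solved (1.2) over the fixed points of a nonexpansive mapping, for Lipschitz and strongly monotone $G$. Maingé (2008) combined his method with extragradient steps to treat monotone $A$ and demicontractive $T$. Jolaoso et al. (2020) considered Lipschitz pseudomonotone $A$ and the iteration

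$$x_{k+1}=\alpha_k\xi f(x_k)+(I-\alpha_k\mu B)\big(v_kTw_k+(1-v_k)w_k\big), \tag{1.3}$$

where $w_k$ comes from a projection and contraction step with an Armijo search. Here $f$ is $\rho$-Lipschitz, and $B$ is $L_B$-Lipschitz and $\eta$-strongly monotone. Their Theorem 3.7 asserts strong convergence to the solution of (1.2) for $G=\mu B-\xi f$, provided that

$$0<\xi\rho<\mu\eta-\tfrac12\mu^2L_B^2. \tag{1.4}$$

This makes $G$ strongly monotone.

Several works weaken strong monotonicity. Ogura and Yamada (2003) allowed paramonotone $G$ in finite dimensions. Lampariello et al. (2021) treated monotone nested problems by averaging. Boţ et al. (2025, 2026) obtained weak convergence for bilevel problems under growth or Attouch–Czarnecki conditions on the lower level. Nonconvex bilevel objectives are studied by Merchav and Sabach (2026). On the negative side, Zhang et al. (2024) showed that zero-respecting methods cannot guarantee an approximation of the optimal value of a convex bilevel problem within a prescribed number of steps. Their instance depends on that number, so asymptotic convergence is not excluded.

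We replace (1.4) by a local condition (L), given in Definition 2.2, and show that for smooth $G$ it is necessary. Our contributions are as follows.

- For continuous $G$ satisfying (L), an explicit iteration with one projection per step converges strongly whenever $\mathrm{Sol}\neq\emptyset$ and $G$ either is pseudomonotone or has a weakly sequentially closed zero set that misses $\Omega$ (Theorem 3.5). This covers every problem allowed by (1.4). No Lipschitz constant, line search or weak continuity is used.
- In separable spaces of dimension at least three, let $G$ be continuous, and $C^1$ outside a weakly sequentially closed zero set. Then (L) is necessary and sufficient for the existence of a method that converges on all solvable problems with bounded $C$ (Theorem 3.10). Thus local pseudomonotonicity is a *consequence* of the existence of such a method, even a randomized one.
- In $\mathbb R^d$, a generic continuous $G$ admits a single method that converges on all problems with bounded $C$, although for $d\geq 2$ it is nowhere quasimonotone (Theorem 3.11).

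We obtain no rates. The searches in Theorems 3.7 and 3.11 use complete knowledge of $G$ and are existence results, not practical schemes. We do not settle the criterion in dimension two, or for Lipschitz operators that are neither $C^1$ nor pseudomonotone.

## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $P_K$ for the metric projection, and $B(p,r)$ for a closed ball. For an operator $\Psi$, put $\widehat\Psi x=\Psi x/\|\Psi x\|$ if $\Psi x\ne0$, and $\widehat\Psi x=0$ otherwise. Throughout, $Z:=\{x:Gx=0\}$.

An operator $\Psi$ is *pseudomonotone* on a set if $\langle\Psi x,y-x\rangle\ge0$ implies $\langle\Psi y,y-x\rangle\ge0$ there. It is *quasimonotone* if this conclusion is required only when $\langle\Psi x,y-x\rangle>0$. A mapping $T$ is *$\beta$-demicontractive*, $\beta\in[0,1)$, if

$$\langle x-Tx,x-z\rangle\ge\kappa\|x-Tx\|^2\quad\forall x\in H,\ z\in F(T),\qquad \kappa:=\tfrac{1-\beta}2. \tag{2.1}$$

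**Definition 2.1** A triple $(C,A,T)$ is *admissible* if $C$ is closed and convex, $A$ is continuous and pseudomonotone on $H$, $T:H\to H$ is $\beta$-demicontractive, $I-T$ is demiclosed at zero, and $\Omega\ne\emptyset$.

**Definition 2.2** $G$ satisfies *condition (L)* if every $p\notin Z$ is the centre of a ball $N$ of positive radius such that:

- (L1) if $x\neq y$ lie in $N$ and $\langle Gx,y-x\rangle\ge0$, then $\langle Gy,y-x\rangle>0$;
- (L2) if $x_n\in N$, $x_n\rightharpoonup p$ and $\limsup\langle Gx_n,x_n-p\rangle\le0$, then $x_n\to p$.

Condition (L2) localizes Browder's condition $(S)_+$ and is automatic in finite dimensions. Strongly monotone operators satisfy (L).

**Lemma 2.3** (Hartman and Stampacchia 1966; Yao 1994) *Let $\Psi$ be continuous and let $K$ be nonempty, closed and convex.*

(i) *If $p\in K$ and $\langle\Psi z,p-z\rangle\le0$ for all $z\in K$, then $p\in VI(K,\Psi)$. If $\Psi$ is pseudomonotone on $K$, the converse holds, and $VI(K,\Psi)$ is closed and convex.*

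(ii) *$VI(K,\Psi)\ne\emptyset$ if $K$ is compact, or if $K$ is bounded and $\Psi$ is pseudomonotone on $K$.*

By (2.1) and Lemma 2.3, $\Omega$ is closed and convex for an admissible triple.

We call $\Psi$ *pseudomonotone near $K$* if, whenever $a_n\rightharpoonup a\in K$ and $b_n\rightharpoonup b\in K$, it is pseudomonotone on the segment $[a_n,b_n]$ for all large $n$. This implies pseudomonotonicity on $K$.

**Lemma 2.4** *If $G$ satisfies (L), it is pseudomonotone on every segment that misses $Z$. If also $Z$ is weakly sequentially closed and misses $\Omega$, then $G$ is pseudomonotone near $\Omega$.*

*Proof* Let $[x,y]$ miss $Z$, with $x\ne y$, and put $\psi(t)=\langle G(x+t(y-x)),y-x\rangle$. By compactness and (L1), there is $\delta>0$ such that $\psi(s)\ge0$ implies $\psi(t)>0$ whenever $0\le s<t\le\min\{1,s+\delta\}$. Iterating gives the first claim. If infinitely many segments $[a_n,b_n]$ contained zeros, a subsequence of these zeros would converge weakly to a point of $[a,b]\cap Z\subset\Omega\cap Z$. This gives the second claim. □

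The next proof uses a normalized form of the perturbation in Vuong (2018) and in Lemma 3.6 of Jolaoso et al. (2020). The perturbing vectors in the latter lemma have norm at least $1/\|Ax_k\|$ and need not be bounded, so we do not rely on it.

**Lemma 2.5** *Let $\Psi$ be continuous and pseudomonotone near $K$. Let $x_n\rightharpoonup p\in K$, $z\in K$ and $\limsup\langle\widehat\Psi x_n,x_n-z\rangle\le0$. Then:*

(i) *$\langle\Psi z,p-z\rangle\le0$;*

(ii) *if $z=p$, $\Psi p\ne0$ and $\Psi$ satisfies (L), then $x_n\to p$.*

*Proof* Put $z_n=z+\max\{0,\langle\widehat\Psi x_n,x_n-z\rangle\}\widehat\Psi x_n$. Then $z_n\to z$ and $\langle\Psi x_n,z_n-x_n\rangle\ge0$. Hence $\langle\Psi z_n,z_n-x_n\rangle\ge0$ for large $n$, and (i) follows in the limit.

For (ii), put $a_n=z_n+s(x_n-z_n)$. Fix $s\in(0,1)$ so small that $a_n$ eventually lies in a ball about $p$ on which $\Psi$ is bounded and (L2) holds. Pseudomonotonicity on $[x_n,z_n]$ gives $\langle\Psi a_n,a_n-z_n\rangle\le0$, so $\limsup\langle\Psi a_n,a_n-p\rangle\le0$. Since $a_n\rightharpoonup p$, we get $a_n\to p$, and therefore $x_n\to p$. □

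**Lemma 2.6** *Let $G$ be continuous, satisfy (L) and be pseudomonotone near $\Omega$. Let $x^\dagger\in\mathrm{Sol}\setminus Z$. Then $\mathrm{Sol}=\{x^\dagger\}$, and $\liminf\langle\widehat Gx_n,x_n-x^\dagger\rangle\ge0$ whenever $x_n\rightharpoonup p\in\Omega$.*

*Proof* The set $\mathrm{Sol}$ is convex, and $x^\dagger$ is isolated in it by (L1). This proves uniqueness.

Suppose that $\langle\widehat Gx_n,x_n-x^\dagger\rangle\le-c<0$ along a subsequence. If $p=x^\dagger$, Lemma 2.5(ii) gives $x_n\to x^\dagger$ along it, which is absurd. Otherwise take $z$ strictly between $x^\dagger$ and $p$, within distance $c$ of $x^\dagger$ and in the ball where (L1) holds. Then $\langle\widehat Gx_n,x_n-z\rangle\le0$, so $\langle Gz,p-z\rangle\le0$ by Lemma 2.5(i). But (L1) gives $\langle Gz,z-x^\dagger\rangle>0$, a contradiction. □

**Definition 2.7** A *method for $G$* knows $G$, $C$ and $\beta$ completely. At step $k$ it chooses a query $q_k$, receives $Aq_k$ and $Tq_k$, and produces an output $o_k$. Its choices may depend arbitrarily on the answers received so far. A randomized method may also use a random seed, provided that on each problem its queries and outputs are Borel random vectors.

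We say that $G$ *admits a convergent method* if, for some method, $o_k$ converges strongly (almost surely) to a point of $\mathrm{Sol}$ for every admissible triple with $C$ bounded and $\mathrm{Sol}\ne\emptyset$.

## 3 Main results

We begin with the explicit iteration. Its ingredients have precedents: normalized directions (Konnov 2001), damping by auxiliary copies of the variable (You and Mallada 2020), an anchor (Halpern 1967), and expanding truncations (Chen and Zhu 1986).

---

**Algorithm 3.1**

*Step 0:* Choose $u\in C$. Put $U=(u,u,u)\in H^3$, $X_{1,0}=U$, $R=1$ and $n=1$.

*Step 1 (cycle $n$):* Put $\lambda=n^{-3}$ and $\alpha=n^{-1}$. For $k=0,\dots,n^4-1$, pass from $X_{n,k}=(y,x,w)$ to $X_{n,k+1}=(y^+,x^+,w^+)$ by

$$\begin{cases} d=(x-Tx)/\max\{1,\|x-Tx\|\},\\ y^+=P_C\big(y-\lambda(\widehat Ay+y-x)\big),\\ x^+=x-\lambda(d+x-y)-\lambda\alpha(\widehat Gx+x-w),\\ w^+=w-\lambda\alpha(w-x)-\lambda\alpha^2(w-u).\end{cases} \tag{3.1}$$

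*Step 2:* If $\|X_{n,n^4}-U\|\le R$, put $X_{n+1,0}=X_{n,n^4}$. Otherwise *restart*: put $X_{n+1,0}=U$ and increase $R$ by $1$. Increase $n$ by $1$ and return to Step 1.

---

Let $(C,A,T)$ be admissible. Put $V_z(X)=\|X-(z,z,z)\|^2$ and $D=\|x-y\|^2+\|d\|^2$. A *bounded family* is an infinite set of cycles whose initial states are bounded. Limits in $n$ are taken within the family, and the symbols $O$ and $o$ are uniform in $k$.

**Lemma 3.2** *For each $z\in\Omega$ there is a constant $c$ such that every step satisfies*

$$\begin{aligned}V_z(X^+)\le{}&V_z(X)-2\kappa\lambda D-2\lambda\alpha\big(\|x-w\|^2+\langle\widehat Gx,x-z\rangle\big)\\&-2\lambda\alpha^2\langle w-u,w-z\rangle+c\lambda^2(1+V_z(X)).\end{aligned} \tag{3.2}$$

*The iterates of a bounded family are uniformly bounded.*

*Proof* Use the nonexpansiveness of $P_C$ and expand the three squares. The coupling terms add up to $\|x-y\|^2+\alpha\|x-w\|^2$. Since $y\in C$, we have $\langle\widehat Ay,y-z\rangle\ge0$, and (2.1) gives $\langle d,x-z\rangle\ge\kappa\|d\|^2$. This proves (3.2).

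It follows that $1+V_z(X^+)\le(1+c'n^{-4})(1+V_z(X))$, with $c'$ independent of $n$. So $1+V_z$ grows by at most the factor $e^{c'}$ during a cycle. □

**Lemma 3.3** *For a bounded family there are sets $I_n\subset\{0,\dots,n^4-1\}$, with $|I_n|/n^4\to1$, such that for every choice of $k_n\in I_n$ we have $\|x_{n,k_n}-y_{n,k_n}\|\to0$, and all weak cluster points of $(x_{n,k_n})$ lie in $\Omega$.*

*Proof* Summing (3.2) over a cycle gives $\lambda\sum_kD_{n,k}=O(1)$. Divide the cycle into $n$ blocks of $n^3$ consecutive steps. Call a block good if the mean of $D$ on it is at most $n^{-1/2}$. Only $O(\sqrt n)$ blocks are not good. Let $I_n$ be the union of the good blocks.

On a good block, the total variation of $x$ is at most $\sqrt2\,n^{-1/4}+O(1/n)$. The quantity $\|x-y\|$ changes by $O(\lambda)$ per step. If it exceeded a fixed $\delta>0$ somewhere on the block, it would exceed $\delta/2$ on a fixed proportion of the block, which is impossible for large $n$. Hence all the points $x$ and $y$ of a good block, including those produced by its last step, lie in a set of diameter $o(1)$.

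Suppose that $x_{n,k_n}\rightharpoonup p$ along a subfamily. Then $p\in C$. The block of $k_n$ contains an index with $\|d\|\le n^{-1/4}$, so $p\in F(T)$ by demiclosedness. For $z\in C$, every step of this block satisfies

$$\|y^+-z\|^2\le\|y-z\|^2-2\lambda\langle\widehat Ay,y-z\rangle+o(\lambda).$$

Summing shows that the mean of $\langle\widehat Ay,y-z\rangle$ on the block is at most $o(1)$. So the blocks contain points $y_n'\rightharpoonup p$ with $\limsup\langle\widehat Ay'_n,y'_n-z\rangle\le0$. Lemmas 2.5(i) and 2.3(i) give $p\in VI(C,A)$. □

Put $w_n=w_{n,0}$ and $E_n=n^{-4}\sum_{k<n^4}\|x_{n,k}-w_{n,k}\|^2$.

**Lemma 3.4** *Let $G$ be continuous, satisfy (L) and be pseudomonotone near $\Omega$. Suppose that $E_n\to0$ and $w_n\rightharpoonup p$ along a bounded family. Then:*

(i) *$\max_k\|w_{n,k}-w_n\|\to0$, and $\min_k\|X_{n,k}-(w_n,w_n,w_n)\|\to0$;*

(ii) *$p\in\mathrm{Sol}$, and $w_n\to p$ if $Gp\ne0$.*

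*Proof* The variation of $w$ in cycle $n$ is at most $\sqrt{E_n}+O(1/n)$. Let
$$J_n=\{k\in I_n:\|x_{n,k}-w_{n,k}\|^2\le\sqrt{E_n}\}.$$
By Markov's inequality, $|J_n|/n^4\to1$. Moreover, $X_{n,k}-(w_n,w_n,w_n)\to0$ uniformly on $J_n$. This proves (i), and Lemma 3.3 gives $p\in\Omega$.

Fix $z\in\Omega$. The values of $V_z$ at the first and last indices of $J_n$ differ by $o(1)$. Summing (3.2) between these indices gives $n^{-4}\sum\langle\widehat Gx,x-z\rangle\le o(1)$. The summands are bounded, and only $o(n^4)$ indices lie outside $J_n$. Hence there are points $x_n'$ with $x'_n-w_n\to0$ and $\limsup\langle\widehat Gx_n',x_n'-z\rangle\le0$. Lemmas 2.5(i) and 2.3(i) give $p\in\mathrm{Sol}$. Taking $z=p$ in Lemma 2.5(ii) completes the proof. □

**Theorem 3.5** *Let $(C,A,T)$ be admissible. Let $G$ be continuous and satisfy (L), and let $\mathrm{Sol}\ne\emptyset$. Assume one of the following:*

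(a) *$G$ is pseudomonotone on $H$;*

(b) *$Z$ is weakly sequentially closed and $Z\cap\Omega=\emptyset$.*

*Then Algorithm 3.1 restarts only finitely often, and its three sequences, including all iterates within the cycles, converge strongly to $x^\dagger=P_{\mathrm{Sol}}u$.*

*Proof* In both cases $G$ is pseudomonotone near $\Omega$, so $\mathrm{Sol}$ is closed and convex. Write $V=V_{x^\dagger}$, $s_n=V(X_{n,0})$, $t_n=V(X_{n,n^4})$ and

$$e_n=n^{-4}\sum_{k<n^4}\max\{0,-\langle\widehat Gx_{n,k},x_{n,k}-x^\dagger\rangle\}.$$

If $Gx^\dagger=0$, then (a) holds, and so $e_n=0$. Otherwise $e_n\to0$ along every bounded family, by Lemmas 3.3 and 2.6. Along such a family, (3.2) therefore yields

$$V(X_{n,k})\le V(X_{n,j})+o(1)\qquad(j\le k), \tag{3.3}$$

$$t_n\le s_n-2E_n+2e_n-\frac2{n^5}\sum_{k<n^4}\langle w_{n,k}-u,w_{n,k}-x^\dagger\rangle+O(n^{-2}). \tag{3.4}$$

We claim that for all $\delta,M>0$ there are $c>0$ and $n_0$ such that

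$$n\ge n_0,\ s_n\le M\ \Longrightarrow\ t_n\le\max\{\delta,s_n-c/n\}. \tag{3.5}$$

If not, some bounded family has $t_n>\delta$ and $t_n\ge s_n-o(1/n)$. Then $E_n\to0$ by (3.4). Passing to a subfamily, we may assume that $w_n\rightharpoonup p$, and then $p\in\mathrm{Sol}$. Lemma 3.4(i) and (3.3) give $\delta\le3\|w_n-x^\dagger\|^2+o(1)$. We obtain a contradiction by showing that $w_n\to x^\dagger$.

*Case I: $Gx^\dagger\ne0$.* Then $p=x^\dagger$ by Lemma 2.6, and Lemma 3.4(ii) applies.

*Case II: $Gx^\dagger=0$.* Since $e_n=0$, (3.4) and Lemma 3.4(i) give

$$\limsup\big(\|w_n-x^\dagger\|^2+\langle x^\dagger-u,w_n-x^\dagger\rangle\big)\le0.$$

The inner product tends to $\langle x^\dagger-u,p-x^\dagger\rangle\ge0$. Hence $w_n\to x^\dagger$, and (3.5) is proved.

Apply (3.5) with $\delta=M=V(U)+1$. After any restart later than $n_0$, all $s_n$ and $t_n$ are at most $M$, so $\|X_{n,n^4}-U\|\le2\sqrt M$. Each restart increases $R$ by $1$, so there are only finitely many restarts.

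Consequently $(s_n)$ is bounded, and $s_{n+1}=t_n$ eventually. Since $\sum1/n=\infty$, (3.5) gives $s_n\to0$. Now (3.3) completes the proof. □

Under (1.4), $G$ is Lipschitz and strongly monotone with modulus $\mu\eta-\xi\rho$. So $\mathrm{Sol}$ is a singleton and case (a) applies.

We next allow $G$ to vanish on $\Omega$ without being pseudomonotone. Let $H$ be separable, let $(\zeta_j)$ be dense in $H$, and put $\zeta'_j=P_C\zeta_j$. Define

$$K_n=\big\{x\in C:\ \langle A\zeta'_j,\zeta'_j-x\rangle\ge0,\ \ \langle\zeta_j-T\zeta_j,\zeta_j-x\rangle\ge\kappa\|\zeta_j-T\zeta_j\|^2\ \ (j\le n)\big\}.$$

**Lemma 3.6** *The sets $K_n$ are closed, convex and decreasing, and $\bigcap_nK_n=\Omega$.*

*Proof* Lemma 2.3 and (2.1) give $\Omega\subset K_n$. Let $x$ lie in every $K_n$. By density and Lemma 2.3(i), $x\in VI(C,A)$. Also $\kappa\|\zeta_j-T\zeta_j\|\le\|\zeta_j-x\|$. Letting $\zeta_j\to x$ along a subsequence gives $x\in F(T)$. □

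The following proof adapts the familiar leftmost path search in a tree.

**Theorem 3.7** *Let $H$ be separable. Let $G$ be continuous and satisfy (L), with $Z$ weakly sequentially closed. Then there is a deterministic method that converges strongly to a point of $\mathrm{Sol}$ for every admissible triple with $C\cap Z$ bounded and $\mathrm{Sol}\neq\emptyset$.*

*Proof* In round $n$, perform cycle $n$ of Algorithm 3.1 and form the weakly compact set $Y_n=K_n\cap Z$. If $Y_n=\emptyset$, output $w_n$. Otherwise put $Y_{n,0}=Y_n$ and

$$Y_{n,m}=Y_{n,m-1}\cap B(\zeta_{i(n,m)},2^{-m})\qquad(1\le m\le n),$$

where $i(n,m)$ is the least index giving a nonempty intersection. Output a point of $Y_{n,n}$.

If $\Omega\cap Z=\emptyset$, then $Y_n$ is eventually empty, and Theorem 3.5(b) applies.

Otherwise apply the same construction to $\Omega\cap Z$, obtaining indices $i_m$ and nested weakly compact sets. These shrink to a point $p\in\Omega\cap Z\subset\mathrm{Sol}$. By weak compactness, a finite intersection of closed balls that misses $\Omega\cap Z$ misses $Y_n$ for large $n$. Induction on $m$ thus gives $i(n,m)=i_m$ for large $n$. The outputs are then within $2^{1-m}$ of $p$. □

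We turn to necessity. The argument is a resisting oracle construction in the sense of Nemirovski and Yudin (1983), continued for infinitely many stages.

Let $C$ be a bounded closed convex set such that $VI(K,G)\ne\emptyset$ for every nonempty closed convex $K\subset C$. Let $\Sigma\subset C$ be compact and convex, possibly empty.

A *pencil* is a family of nonempty compact convex sets $\Delta(\theta)$, indexed by a nondegenerate compact interval, such that:

- $\Sigma\subset\Delta(\theta)\subset C$, and $\Delta$ is continuous in the Hausdorff metric;
- the sets $\Delta(\theta)\setminus\Sigma$ are pairwise disjoint;
- $VI(\Delta(\theta),G)$ is a single point, called the solution of $\Delta(\theta)$.

A *trap* is a nonempty collection of pencils, together with a number $\delta>0$, having the following property. Let $\Delta(\theta)$ be a member of one of the pencils, and let $W\supset\Delta(\theta)$ be a finite intersection of open half-spaces. Then the collection contains a pencil whose members all lie in $W$ and have solutions at distance at least $\delta$ from that of $\Delta(\theta)$.

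**Lemma 3.8** *If $H$ is separable and a trap exists, then no method converges almost surely to a point of $\mathrm{Sol}$ for all admissible triples $(C,0,T)$ with $T$ firmly nonexpansive.*

*Proof* Suppose that such a method exists. For a convex $1$-Lipschitz function $\varphi\ge0$ having a zero, let

$$T_\varphi q=\operatorname*{argmin}_a\big\{\varphi(a)^2+\|a-q\|^2\big\}.$$

This proximal mapping is firmly nonexpansive, and $F(T_\varphi)=\{\varphi=0\}$. We use two facts.

- (F1) If $\varphi(q)>0$, then $\varphi(T_\varphi q)>0$. Indeed, $\varphi^2$ has derivative zero at each zero of $\varphi$, so $\varphi(T_\varphi q)=0$ forces $T_\varphi q=q$.
- (F2) If $\psi\ge\varphi$, with equality at $T_\varphi q$, then $T_\psi q=T_\varphi q$.

By separability there are $1$-Lipschitz affine functions $\ell_1,\ell_2,\dots$, each at most $1+\|\cdot\|$, with the following property: for any nonempty compact convex set and any point outside it, some $\ell_i$ is negative on the set and positive at the point.

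*States.* A state at time $k$ consists of a current pencil $\Delta$, a nondegenerate compact parameter interval $\Theta_k$, a function $\varphi_k$, a number $c_k\in(0,1]$ and an event $\mathcal E_k$. We require two things.

1. $\varphi_k$ is the maximum of $0$ and finitely many $1$-Lipschitz affine functions, each negative on $\Delta(\theta)$ for all $\theta\in\Theta_k$.
2. On $\mathcal E_k$, each of the first $k$ answers $a$ in the run with $T_{\varphi_k}$ satisfies

$$a\in\Sigma\quad\text{or}\quad\varphi_k(a)\ge c_k(1+\|a\|). \tag{3.6}$$

An *extension* of the state is a function obtained by adjoining to this maximum any number of $1$-Lipschitz affine functions that are negative on $\Sigma$ and at most $c_k(1+\|\cdot\|)$. By (3.6) and (F2), on $\mathcal E_k$ every extension gives the same first $k$ answers as $\varphi_k$. It therefore gives the same $o_k$ and $q_{k+1}$.

We start with any pencil, $\varphi_0=0$, $c_0=1$ and the sure event.

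*One step.* Let $q$ be query $k+1$ in the run with $T_{\varphi_k}$. By disjointness, some $\theta_k\in\Theta_k$ has $\mathbb P(q\in\Delta(\theta_k)\setminus\Sigma)=0$. Choose $m>k$ so large that, outside an event of probability at most $2^{-k-4}$, either $q\in\Sigma$ or some $\ell_i$ with $i\le m$ is negative on $\Delta(\theta_k)$ and positive at $q$.

Form $\varphi_{k+1}$ by adjoining $c_k\ell_i$ for every $i\le m$ such that $\ell_i$ is negative on $\Delta(\theta_k)$. Choose a nondegenerate compact interval $\Theta_{k+1}\subset\Theta_k$, containing $\theta_k$ and of length at most $2^{-k}$, on which this negativity persists.

On $\mathcal E_k$, outside the exceptional event, (F1) shows that the new answer $a$ lies in $\Sigma$ or has $\varphi_{k+1}(a)>0$. So for sufficiently small $c_{k+1}\le c_k$, (3.6) holds at time $k+1$ on an event $\mathcal E_{k+1}\subset\mathcal E_k$ with $\mathbb P(\mathcal E_k\setminus\mathcal E_{k+1})\le2^{-k-3}$.

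*Stage $j\geq1$.* Imagine continuing these steps forever with the current pencil. The intervals shrink to a point $\theta^*$, and $\varphi^{(j)}=\sup_k\varphi_k$ extends every state. All adjoined functions are negative on $\Delta(\theta^*)$. Conversely, each $\ell_i$ that is negative on $\Delta(\theta^*)$ is negative on $\Delta(\theta_k)$ for large $k$, and so a positive multiple of it is adjoined. Hence $\{\varphi^{(j)}=0\}=\Delta(\theta^*)$.

Let $p_j$ be the solution of $\Delta(\theta^*)$. The run with $T_{\varphi^{(j)}}$ converges almost surely to $p_j$. Choose a time $k_j$, later than the start of the stage, at which this run satisfies

$$\mathbb P(\|o_{k_j}-p_j\|>\delta/3)\le2^{-j-2}. \tag{3.7}$$

Keep the steps up to $k_j$ and discard the rest. Let $W$ be the set on which all the affine functions adjoined so far are negative. It contains $\Delta(\theta^*)$. Begin stage $j+1$ with the pencil that the trap supplies for $\Delta(\theta^*)$ and $W$, using its full parameter interval. Then $\|p_{j+1}-p_j\|\ge\delta$.

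*The final problem.* Let $\varphi^*$ be the supremum of all the retained $\varphi_k$. By weak compactness it has a zero in $C$, so $(C,0,T_{\varphi^*})$ is admissible. The event $\bigcap_k\mathcal E_k$ has probability at least $3/4$. On it, the output $o_{k_j}$ for $\varphi^*$ equals that for $\varphi^{(j)}$, for every $j$. By (3.7), with probability at least $1/2$ we have $\|o_{k_{j+1}}-o_{k_j}\|\ge\delta/3$ for all $j$. This contradicts convergence. □

**Lemma 3.9** *Let $\dim H\ge3$ and let $G$ be continuous. Suppose that $G$ is $C^1$ on $H\setminus Z$, or is locally Lipschitz and pseudomonotone. If (L) fails, then a trap exists.*

*Proof* At the point $p\notin Z$ under consideration, write $\gamma=\|Gp\|$ and $e=Gp/\gamma$.

*Case I: $G$ is $C^1$ off $Z$, and $\langle G'(p)v,v\rangle<0$ for some $p\notin Z$ and some unit vector $v\perp Gp$.*

Choose a unit vector $v'$ orthogonal to $e$ and $v$. Use coordinates $x=p+sv+he+rv'$, and put

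$$\Lambda(s,h,r)=-\langle Gx,v\rangle/\langle Gx,e\rangle.$$

Then $\Lambda(0)=0$ and $\Lambda_s(0)>0$. Let $C$ be a coordinate cube $[-a,a]^3$ on which

$$\langle Gx,e\rangle>0,\qquad|\Lambda|\le\tfrac14,\qquad\Lambda_s+\Lambda\Lambda_h>0.$$

Let $L$ bound $|\Lambda_h|$ on $C$, and fix $b\in(0,a]$ with $Lb<1$. For $|r|\le a$, the solution of $g_r'=\Lambda(s,g_r,r)$, $g_r(0)=0$, exists on $[0,b]$ and satisfies $|g_r|\le a/4$. It depends continuously on $r$. It is convex, since $g_r''=\Lambda_s+\Lambda\Lambda_h$.

For $0\le t\le1/2$, put $g^+=g_r-t(b-s)$ and $g^-=g_r-ts$, and define the convex sets

$$\Delta^\pm(t,r)=\{(s,h,r):0\le s\le b,\ g^\pm(s)\le h\le a\}\subset C.$$

Let $t>0$. Since $\langle Gx,e\rangle>0$, any solution on $\Delta^\pm(t,r)$ lies on its lower boundary $x(s)=(s,g^\pm(s),r)$. Along this curve,

$$\pm\langle Gx(s),x'(s)\rangle=\pm\langle Gx(s),e\rangle\big((g^\pm)'-\Lambda(s,g^\pm,r)\big)\ge\langle Gx(s),e\rangle\,t(1-Lb)>0.$$

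Thus $x(0)$ is the only possible solution on $\Delta^+$, and $x(b)$ is the only possible one on $\Delta^-$. Solutions exist by Lemma 2.3(ii).

Take $\Sigma=\emptyset$. Form pencils by fixing a sign and $t>0$, and letting $r$ range over a subinterval of $[-a,a]$. An open set containing $\Delta^\pm(t,r)$ contains $\Delta^+(0,r)=\Delta^-(0,r)$. It therefore contains $\Delta^\mp(t',r')$ for all small $t'$ and all $r'$ near $r$. This is a trap with $\delta=b$.

*Case II: Case I does not occur.*

Let (L) fail at $p\notin Z$. We first check that $G$ is pseudomonotone on a ball about $p$. In the $C^1$ case this is the criterion of Crouzeix and Ferland (1996), which can be seen as follows. Take a ball on which $G'$ is bounded and $\langle Gx,e\rangle\ge\gamma/2$. For $x$ and $x+v$ in it, put $x_t=x+tv$ and $\psi(t)=\langle Gx_t,v\rangle$. The vector $v-\psi(t)e/\langle Gx_t,e\rangle$ is orthogonal to $Gx_t$, so the quadratic form of $G'(x_t)$ is nonnegative on it. Expanding gives $\psi'\ge-M|\psi|$ for some constant $M$. Hence $\psi(0)\ge0$ implies $\psi(1)\ge0$.

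Choose $r>0$ such that $G$ is pseudomonotone and $L$-Lipschitz on $C=B(p,3r)$, with $8Lr\le\gamma$. Lemma 2.3(ii) applies to every nonempty closed convex subset of $C$. For $a,z\in B(p,r)$, $0<t\le r$ and $w=a-te$, we have

$$\langle Gw,z-w\rangle\ge\langle Ga,z-a\rangle-2Lrt+t(\gamma-2Lr)\ge\langle Ga,z-a\rangle+t\gamma/2. \tag{3.8}$$

One of (L1) and (L2) fails on $B(p,r)$.

- If (L1) fails at a pair $x\ne y$, let $\Sigma=[x,y]$ and let $a_n$ alternate between $x$ and $y$.
- Otherwise let $\Sigma=\{p\}$ and let $(a_n)$ be a sequence violating (L2).

In both cases $(a_n)$ is not Cauchy, its weak cluster points lie in $\Sigma$, and $\liminf_n\min_{z\in\Sigma}\langle Ga_n,z-a_n\rangle\ge0$. By (3.8), we can choose $t_n\to0$ so that, for large $n$, the point $b_n=a_n-t_ne$ lies in the open set

$$Q=\{w\in\operatorname{int}C:\langle Gw,z-w\rangle>0\ \ \forall z\in\Sigma\}.$$

For $w\in Q$, pseudomonotonicity shows that $w$ is the only solution on $\operatorname{conv}(\Sigma\cup\{w\})$.

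Consider the families

$$\Delta(\theta)=\operatorname{conv}(\Sigma\cup\{w+\theta h\}),\qquad0\le\theta\le1,$$

where $[w,w+h]\subset Q$, $w\notin\operatorname{aff}\Sigma$ and $h\notin\operatorname{span}(\Sigma-w)$. Such $h$ exist because $\dim H\ge3$. A point $x\in\Delta(\theta)\setminus\Sigma$ satisfies $x-w=(1-\tau)(z-w)+\tau\theta h$ with $\tau\in(0,1]$ and $z\in\Sigma$. The conditions on $w$ and $h$ show that $x$ determines $\tau\theta$ and $\tau$, and hence $\theta$. So these families are pencils.

Since $(b_n)$ is not Cauchy, there is $\delta>0$ such that every point of $H$ is at distance greater than $\delta$ from infinitely many $b_n$. Any finite intersection of open half-spaces containing $\Sigma$ contains $b_n$ for all large $n$. Taking $w$ close to a suitable $b_n$, and $h$ small, verifies the trap property. □

We can now state the criterion.

**Theorem 3.10** *Let $H$ be separable, with $\dim H\ge3$. Let $G:H\to H$ be continuous, and either $C^1$ on $H\setminus Z$, or locally Lipschitz and pseudomonotone.*

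(i) *If (L) fails, there is a bounded closed convex set $C$ with the following property. Every deterministic or randomized method fails, with positive probability, to converge strongly to a point of $\mathrm{Sol}$ for some admissible triple $(C,0,T)$ with $T$ firmly nonexpansive and $\mathrm{Sol}\ne\emptyset$.*

(ii) *If $Z$ is weakly sequentially closed, then $G$ admits a convergent method if and only if it satisfies (L). In that case the method can be chosen deterministic.*

*Proof* Lemmas 3.8 and 3.9 give (i). Part (ii) follows from (i) and Theorem 3.7. □

The assumption on $Z$ is automatic in finite dimensions. It is also automatic for pseudomonotone $G$, since then $Z=VI(H,G)$ is closed and convex.

For merely continuous operators the picture changes. We give $C(\mathbb R^d,\mathbb R^d)$ the topology of locally uniform convergence. The second step of the next proof uses the classical idea of essential sets of fixed points (O'Neill 1953).

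**Theorem 3.11** *There is a dense $G_\delta$ subset of $C(\mathbb R^d,\mathbb R^d)$ each of whose members admits a deterministic convergent method. If $d\ge2$, the subset can be chosen so that no member is quasimonotone on any ball.*

*Proof* *Step 1: generically, all solution sets are totally disconnected.* Any two solutions of a variational inequality for $G$ satisfy

$$\langle Gx-Gy,x-y\rangle\le0. \tag{3.9}$$

Let $\mathcal F_m$ consist of those $G$ for which (3.9) holds for all pairs in some continuum $\Gamma\subset[-m,m]^d$ of sup-norm diameter at least $1/m$. The continua in a cube form a compact space in the Hausdorff metric, so $\mathcal F_m$ is closed. We show that it has empty interior.

Lipschitz operators are dense. Let $G$ be $L$-Lipschitz, fix $M>2dL$, and take $0<\ell<1/m$. Put

$$r_0=\ell/4,\qquad r_{k+1}=r_k^2/(16d\ell).$$

Let $\sigma:\mathbb R\to[0,\ell]$ be continuous and $\ell$-periodic, with $\sigma(t)=t$ on $[r_d,\ell-r_d]$. The operator

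$$\widetilde Gx=Gx+M(\sigma(x_1),\dots,\sigma(x_d))$$

tends uniformly to $G$ as $\ell\to0$. Suppose that $\widetilde G\in\mathcal F_m$, with continuum $\Gamma$.

Let $k\in\{0,\dots,d\}$ be the largest integer for which there are $x\in\Gamma$ and a set $I$ of $k$ indices with $\operatorname{dist}(x_i,\ell\mathbb Z)\ge2r_k$ for $i\in I$. Let $\Gamma'$ be the component of $x$ in $\{z\in\Gamma:\|z-x\|_\infty\le r_k\}$. By the boundary bumping theorem for continua, $\Gamma'$ contains a point $y$ with $\|y-x\|_\infty=r_k$.

On $\Gamma'$, the coordinates in $I$ stay at distance at least $r_k$ from $\ell\mathbb Z$. Hence $\sigma(x_i)-\sigma(y_i)=x_i-y_i$ for $i\in I$. By the maximality of $k$, every other coordinate stays within $2r_{k+1}$ of $\ell\mathbb Z$. Connectedness gives $|x_j-y_j|\le4r_{k+1}<r_k$ for $j\notin I$. So $|x_i-y_i|=r_k$ for some $i\in I$, and

$$\langle\widetilde Gx-\widetilde Gy,x-y\rangle\ge M(r_k^2-4d\ell r_{k+1})-dLr_k^2=(\tfrac34M-dL)r_k^2>0.$$

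This contradicts (3.9). Thus the complement of $\bigcup_m\mathcal F_m$ is a dense $G_\delta$. For $G$ in it, the compact set $\mathrm{Sol}$ is totally disconnected for every admissible triple with bounded $C$.

*Step 2: the method.* With $K_n$ as in Lemma 3.6, put

$$\Phi_n(x)=x-P_{K_n}(x-Gx),\qquad\Phi(x)=x-P_\Omega(x-Gx).$$

The compact convex sets $K_n$ decrease to $\Omega$, so $\Phi_n\to\Phi$ locally uniformly. The zero set of $\Phi$ is $\mathrm{Sol}$.

Consider the nonempty finite unions $O$ of bounded open boxes with rational vertices. Call $O$ *essential* if $\Phi\ne0$ on $\partial O$ and the Brouwer degree $\deg(\Phi,O,0)$ is nonzero. A large box is essential. Every essential $O$ contains essential sets of arbitrarily small diameter. Indeed, $\mathrm{Sol}\cap O$ is compact and totally disconnected, so it splits into finitely many small compact pieces with disjoint neighbourhoods of the required form, and the degree is additive.

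Enumerate the pairs $(O,m)$ with $m\in\mathbb N$. A pair is *alive* at time $n$ if

$$\min_{\partial O}\|\Phi_j\|\ge1/m\quad\text{and}\quad\deg(\Phi_j,O,0)\ne0\qquad(m\le j\le n).$$

By locally uniform convergence, $O$ is essential if and only if some pair $(O,m)$ stays alive forever.

At time $n$, put $O_{n,0}=\mathbb R^d$. For $i=1,\dots,n$, let $O_{n,i}$ come from the first living pair whose set lies in $O_{n,i-1}$ and has diameter at most $2^{-i}$. Such a pair exists, because all pairs with $m>n$ are alive. Output a point of $O_{n,n}$.

By induction on $i$, the set $O_{n,i}$ is eventually equal to a fixed essential set: some eligible pair stays alive forever, and the finitely many eligible pairs before the first such pair all die. These essential sets are nested, meet $\mathrm{Sol}$, and have diameters tending to zero. So the outputs converge to a point of $\mathrm{Sol}$.

*Step 3: failure of quasimonotonicity.* Let $d\ge2$. The operators that are quasimonotone on a given ball with centre $p$ form a closed set. An arbitrarily small modification makes $G$ equal to $Gp-(x-p)$ near $p$. For a unit vector $v\perp Gp$ and small $t>0$, the points $p\pm tv$ then violate quasimonotonicity. So this closed set has empty interior. Remove these sets for all rational balls. □

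## 4 Application to split equality problem

Let $H_1,H_2,H_3$ be real Hilbert spaces. For $i=1,2$, let $C_i\subset H_i$ be closed and convex, let $L_i:H_i\to H_3$ be bounded and linear, and let $T_i:H_i\to H_i$ be demicontractive, with $I-T_i$ demiclosed at zero. Assume that

$$\Gamma=\{(x_1,x_2):x_i\in C_i\cap F(T_i),\ L_1x_1=L_2x_2\}\ne\emptyset.$$

On $H=H_1\times H_2$, put $C=C_1\times C_2$, $T=(T_1,T_2)$ and

$$A(x_1,x_2)=\big(L_1^*(L_1x_1-L_2x_2),\,L_2^*(L_2x_2-L_1x_1)\big).$$

**Theorem 4.1** *Let $G:H\to H$ be continuous and satisfy (L), with $VI(\Gamma,G)\ne\emptyset$. Suppose that $G$ is pseudomonotone, or that $Z$ is weakly sequentially closed and misses $\Gamma$. Then Algorithm 3.1 converges strongly to the projection of $u$ onto $VI(\Gamma,G)$.*

*Proof* The operator $A$ is the gradient of the convex function $\frac12\|L_1x_1-L_2x_2\|^2$, whose minimum on $C$ is zero. Hence $\Omega=\Gamma$. The mapping $T$ inherits demiclosedness, and it satisfies (2.1) with the larger of the two demicontractive constants. Apply Theorem 3.5. □

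The step sizes do not involve $\|L_1\|$ or $\|L_2\|$, and $G$ may couple the two variables.

## 5 Examples

The examples are analytical. In the first two, $H$ is separable, $\dim H\ge3$, and $e$ is a unit vector.

**Example 5.1** Take $B=I$ and $\mu=\xi=1$, so that $G=I-f$.

- Let $f(x)=\langle x,e\rangle e-e$. Then $\xi\rho=\mu\eta$, so (1.4) fails. We have $\langle Gx,e\rangle=1$, and $\langle Gx-Gy,x-y\rangle$ is the squared norm of the component of $x-y$ orthogonal to $e$. These two identities give (L), so Theorem 3.5(a) applies whenever $\mathrm{Sol}\neq\emptyset$.
- Let $f(x)=x-e$. The constants are the same, but $G$ is constant and (L1) fails. No convergent method exists.
- Let $f=2I$. Then $G=-I$ falls under Case I of Lemma 3.9, and again no convergent method exists.

**Example 5.2** For $j\in\mathbb Z$ and $j\le\langle x,e\rangle\le j+1$, put

$$Gx=\sin^2(\pi\langle x,e\rangle)\,\big(x-(j+\tfrac12)e\big).$$

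The zero set consists of the hyperplanes $\langle x,e\rangle=j$ and the points $(j+\frac12)e$, so it is weakly sequentially closed. Near any other point, $G$ is a positive continuous multiple of a strongly monotone operator, and (L) holds. Thus $G$ admits a convergent method. The points $\frac34e$ and $\frac54e$ show that it is not quasimonotone.

**Example 5.3** The assumption on $Z$ in Theorem 3.10(ii) cannot be dropped. Let $\mathcal T$ be the set of nonempty finite sequences of positive integers, and let $H=\mathbb R^2\times\ell_2(\mathcal T)$. For $\tau\in\mathcal T$, with length $|\tau|$ and initial segments $\tau|i$, put

$$c_\tau=\sum_{i\le|\tau|}2^{-i}e_{\tau|i},\qquad r_\tau=2^{-|\tau|-3},\qquad a_\tau=\big(2(-1)^{|\tau|},0,c_\tau\big).$$

The balls $B(c_\tau,r_\tau)$ are pairwise disjoint. For $x=(s,t,y)$, define

$$Gx=\sum_\tau\max\{0,r_\tau^2-\|y-c_\tau\|^2\}\,(x-a_\tau).$$

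This operator is continuous, is smooth off $Z$, and satisfies (L). Every nonempty bounded closed convex set contains a solution: either it meets $Z$, or Lemmas 2.4 and 2.3(ii) apply.

Let $C$ be a large ball and $\Sigma=\emptyset$. For each $\tau$, the segments $[-1,1]\times\{\theta\}\times\{c_\tau\}$ form a pencil as $\theta$ ranges over any nondegenerate compact subinterval of $[0,1]$. Their solutions have first coordinate $(-1)^{|\tau|}$. If $\tau j$ denotes $\tau$ followed by $j$, then $c_{\tau j}\rightharpoonup c_\tau$ as $j\to\infty$. So these pencils form a trap with $\delta=2$, and by Lemma 3.8 no convergent method exists.
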